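# Learning the Single-Emitter Model From Aggregated Radio Maps: Identifiability and Optimal Rates Without Disaggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep spectrum cartography completes a radio map using a learned model of one emitter's spatial loss function (SLF). Single-emitter maps can seldom be measured in a shared band, so this model is trained on simulations. This work asks whether it can be learned from aggregated measurements instead. The spectra of the $R$ emitters are unknown, may overlap everywhere, and may change between snapshots, so that no snapshot need be uniquely factorizable. We show that the distribution of a normalized SLF is nonetheless identifiable when the SLFs are independent draws from a nondegenerate generator and the spectra are linearly independent. This holds with $R+1$ sensors and fails with $R$. The reason is that the law of the subspace spanned by independent samples determines the law of their direction. The subspace likelihood turns out to be the volume of a convex body, which yields a convex training criterion and a sharp information inequality. Finally, with $m$ sensors and $N$ noiseless snapshots, the minimax squared error for learning an $s$-smooth local correction to a simulator is of order $N^{-2s/(2s+m+R-2)}$.

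## I. Introduction

*Spectrum cartography* (SC) estimates radio power over space and frequency from a few sensors. The problem is ill-posed, and its solution depends on a good prior. Low-rank models [1] come with guarantees, but they describe heavy shadowing poorly.

Shrestha, Fu, and Hong [2] proposed to learn a prior for the *spatial loss function* (SLF) of a single emitter, and to assemble the map from the emitters' SLFs and power spectral densities (PSDs). One trained network then serves any number of emitters. The design has since been extended to quantized measurements [3] and to diffusion priors [4].

These methods need single-emitter training samples, and obtain them from simulators. The experiments in [2] show that a mismatch between the simulator and the environment can degrade completion. Field data would remove the mismatch, but field sensors record sums of emitters. If each emitter owns a frequency bin, nonnegative matrix factorization (NMF) separates the sum [2, Theorem 1]. In a crowded band, [2] turns to the trained prior, which is the object that we now want to learn. This circularity leads to our question:

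*Can the single-emitter model be learned from aggregated radio maps, none of which can be disaggregated?*

**Contributions.** We answer this question affirmatively and quantify the cost.

- **Identifiability Without Disaggregation.** The law of the row space of the data determines the law of a normalized SLF. The result covers log-normal shadowing and nondegenerate deep generators of any latent dimension. Uniqueness holds among all probability measures, and the PSDs only need to be linearly independent. It applies with one more sensor than emitters, which is the fewest possible.

- **A Convex Criterion and a Sharp Information Inequality.** With $R+1$ sensors, the likelihood of the row space has degree $R$ in the unknown law, yet it is log-concave. An aggregated snapshot is also at least $R$ times as informative as a single emitter observed after nulling $R-1$ known interferers. The factor $R$ cannot be improved.

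- **Optimal Sample Complexity.** We determine the minimax rate for learning a smooth local correction to a simulator. In its exponent, an additional emitter costs exactly as much as an additional dimension.

The study is theoretical, and no experiments are reported.

**Notation.** $|\cdot|$ is the Euclidean norm, and a *flat* is an affine subspace. $W\mu$ is the image of a measure $\mu$ under a matrix $W$. If $\mu$ has density $f$, the density of $W\mu$ is $f^W$. $\mathrm{KL}$ is the Kullback–Leibler divergence, and $d_{\rm H}^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The Fourier transform of $\sigma$ is $\tilde\sigma$, and $\|\sigma\|_{(s)}^2=\int|\tilde\sigma(\xi)|^2(1+|\xi|^2)^s d\xi$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on the dimensions and the model class.

## II. Problem Statement and Background

### A. Problem Setup and Signal Model

Consider $m$ fixed sensors, $K$ frequency bins, and $R\ge2$ emitters. Under the model of [2], one noiseless snapshot is

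$$\mathbf G=\mathbf C\mathbf H\in\mathbb R^{K\times m}.\tag{1}$$

Column $r$ of $\mathbf C\ge0$ is the PSD of emitter $r$. Row $r$ of $\mathbf H\ge 0$ is its SLF at the sensors and is nonzero.

The scale of an SLF can be moved into its PSD, so we normalize each row of $\mathbf H$ to sum to one. Deleting the last entry of row $r$ gives the *footprint*

$$x_r\in\Delta=\{x\in\mathbb R^d:\ x\ge0,\ \mathbf 1^\top x\le1\},\qquad d=m-1.$$

We also write $k=R-1$. We observe $N$ snapshots, each with a new set of emitters.

**Assumption 1 (Snapshots).** The footprints are independent across emitters and snapshots, with a common law $\mu$. In each snapshot, $\operatorname{rank}\mathbf C=R$.

Nothing else is required of $\mathbf C$. It may differ between snapshots, and it may depend on $\mathbf H$, as it does under channel-adaptive power allocation.

Our target is $\mu$. If the sensors cover the grid, then $\mu$ is the distribution of the training samples of [2], up to their scale. Otherwise it describes the SLFs at the sensed locations.

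**Assumption 2 (Nondegenerate Generator).** $\mu$ is the law of $\gamma(z)$, where $z\in\mathbb R^D$ has a density and $\gamma$ is real analytic on an open set that contains $z$ almost surely. Moreover, $\mu$ gives zero mass to every flat of dimension at most $R-1$.

The second part says that $R+1$ independent SLFs are almost surely linearly independent at the sensors. It forces $m\ge R+1$. For such $m$, every density on $\Delta$ satisfies Assumption 2, including the one induced by log-normal shadowing. The first part also holds for networks with sigmoid, ReLU, or SELU activations, which are analytic off a closed null set. The learner knows neither $D$ nor $\gamma$.

### B. Prior Art

Identifiability results for (1) usually concern one snapshot. They assume separable or sufficiently scattered factors [2], [5], low-rank SLFs [1], or factors in a known low-dimensional family [6]. The guarantees for learned priors in [2]–[4] take the prior as given.

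Learning a distribution from indirect data is understood when the measurement operators, or their law, are known [7], [8]. Here the law of $\mathbf C$ is unknown. Mixture invariant training [9] learns audio separation from mixtures, with empirical support.

The closest uniqueness results are in sparse component analysis and dictionary learning [10], [11]. There, $\mu$ has finitely many atoms, which are found by intersecting subspaces that share an atom. In our setting no footprint ever recurs. To our knowledge, identifiability in this continuous setting has not been established before.

### C. Challenges of Learning From Aggregated Maps

- **Factorization Challenge.** If $\mathbf C$ and $\mathbf H$ have positive entries, then $(\mathbf CM^{-1})(M\mathbf H)$ is another nonnegative factorization for every $M$ near the identity. Thus one cannot first extract training samples and then learn from them.

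- **Nonlinearity Challenge.** The row space of $\mathbf G$ does not depend on $\mathbf C$. However, for $m=R+1$ it retains only $R$ of the $R^2$ footprint coordinates, and its law is nonlinear in $\mu$.

## III. Proposed Approach

### A. Reduction to Random Hyperplanes

Since $\mathbf C$ has full column rank, $\mathbf G$ and $\mathbf H$ have the same row space. Each snapshot therefore reveals the *hull*

$$E=\operatorname{aff}(x_1,\dots,x_R).$$

We propose to train on the hulls alone. Let $\mathcal P$ be the set of probability measures on $\Delta$ under which $R$ independent draws are almost surely affinely independent. A law outside $\mathcal P$ produces snapshots of rank below $R$ with positive probability, so it cannot explain the data. Write $P_\nu$ for the law of the hull of $R$ independent draws from $\nu$.

For any $W\in\mathbb R^{R\times d}$, the hull of $Wx_1,\dots,Wx_R$ is $WE$, which is also observed. We may therefore study points in $\mathbb R^R$. Write them as $(u_r,y_r)\in\mathbb R^k\times\mathbb R$. Put $\bar u=(1,u)$, and let $U$ be the matrix with rows $\bar u_1^\top,\dots,\bar u_R^\top$. When $U$ is invertible, the hull is the hyperplane

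$$\{(u,y):y=\beta^\top\bar u\},\qquad \beta=U^{-1}(y_1,\dots,y_R)^\top.$$

**Definition 1.** A compactly supported law on $\mathbb R^R$ is *regular* if, for $R$ independent draws, $U$ is almost surely invertible and $\beta$ has a density.

**Lemma 1.** Under Assumption 2, $W\mu$ is regular for almost every $W\in\mathbb R^{R\times d}$.

The next lemma computes the law of $\beta$. It allows singular measures, since generators often produce them.

**Lemma 2.** Let $\nu$ be a compactly supported law on $\mathbb R^R$. For almost every $\beta$, there is a finite measure $\nu_\beta$ on $\mathbb R^k$ such that, for all continuous $\phi$,

$$\int\phi\,d\nu_\beta=\lim_{\delta\downarrow0}\frac1{2\delta}\int_{|y-\beta^\top\bar u|\le\delta}\phi(u)\,d\nu(u,y).\tag{2}$$

If the $R$ points are independent with compactly supported laws $\nu^1,\dots,\nu^R$, there is a Lebesgue null set $\mathcal N$ such that, on the event $\{\det U\ne0,\ \beta\notin\mathcal N\}$, the sub-probability law of $(\beta,u_1,\dots,u_R)$ is

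$$|\det U|\ \nu^1_\beta(du_1)\cdots\nu^R_\beta(du_R)\,d\beta.\tag{3}$$

Both lemmas are proved in Appendix B. For a density $f$, one has $\nu_\beta(du)=f(u,\beta^\top\bar u)\,du$, and (3) is the classical Blaschke–Petkantschin formula [12]. The slices (2) are standard in geometric measure theory [13]. We write

$$p_\nu(\beta)=\int|\det U|\prod_{r=1}^R\nu_\beta(du_r).\tag{4}$$

For regular $\nu$, this is the density of $\beta$.

### B. Identifiability

**Theorem 1 (Identifiability).** Let $\mu$ satisfy Assumption 2, and let $\nu\in\mathcal P$ be arbitrary. If $P_\nu=P_\mu$, then $\nu=\mu$. Hence, under Assumptions 1 and 2, the law of one aggregated snapshot determines $\mu$.

Appendix C gives the proof, whose idea is as follows. The quantity $p_\nu(\beta)/R!$ is the volume of a convex body associated with $\nu_\beta$. Consider a hybrid snapshot with $R-1$ emitters drawn from $\mu$ and one from $\nu$. Its likelihood is a mixed volume. If $p_\mu=p_\nu$, Minkowski's inequality shows that the hybrid likelihood is at least $p_\mu$. Its integral is at most one, so equality holds almost everywhere. The equality case then identifies the slices.

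The bodies in question are the lift zonoids of Koshevoy and Mosler [14], after centering. Expressing integrals of determinants through zonoids is classical in stochastic geometry [12, Sec. 4.6].

The next result shows that the main conditions cannot be dropped. It is proved in Appendix D.

**Proposition 1 (Necessity).** In each of the following cases, two different footprint densities can produce the same law of $\mathbf G$:

(a) $2\le m\le R$, with Assumption 1 in force;

(b) $R=2$ and $K=1$, with independent footprints and any $m\ge2$;

(c) $\operatorname{rank}\mathbf C=R$ and any $m\ge2$, with footprints that are only required to be exchangeable.

### C. Training Criteria

The first criterion matches the hulls produced by a generator to the observed hulls. Let $\widehat P_N$ be the empirical law of the observed hulls. Let $\rho$ metrize weak convergence of laws on the compact space of $k$-dimensional flats that meet $\Delta$.

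**Corollary 1 (Consistency).** Let Assumptions 1 and 2 hold, and let $\mu\in\mathcal M\subseteq\mathcal P$. If $\widehat\mu_N$ minimizes $\rho(P_\nu,\widehat P_N)$ over $\nu\in\mathcal M$ up to an error that tends to zero, then $\widehat\mu_N\to\mu$ weakly, almost surely.

The proof is in Appendix C. No bound on the complexity of $\mathcal M$ is needed.

The second criterion is a likelihood. Let $\nu^w=\sum_jw_j\nu^j$ be a mixture of laws with bounded densities on $\Delta$, such as simulators with different shadowing parameters. Choose finitely many matrices $W$ of rank $R$, and let $\beta_n^W$ describe the projected hull of snapshot $n$. Consider

$$\max_{w\ge0,\ \mathbf 1^\top w=1}\ \sum_W\sum_{n=1}^N\log p_{W\nu^w}(\beta_n^W).\tag{5}$$

For $m=R+1$ and $W=I$, this is the exact log-likelihood of the hulls.

**Proposition 2 (Convexity).** The function $w\mapsto p_{W\nu^w}(\beta)^{1/R}$ is concave. Consequently, (5) is a convex program.

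This is also proved in Appendix C.

## IV. Performance Analysis

### A. Information in an Aggregated Snapshot

Take $m=R+1$, and suppose that a receiver is told the footprints $x_2,\dots,x_R$. It can form two combinations of its sensors that null these emitters. The ratio of the two outputs depends only on $x_1$. Knowing this ratio is equivalent to knowing the hyperplane through $x_1$ and $F=\operatorname{aff}(x_2,\dots,x_R)$. Let $Q_\nu^F$ be the law of that hyperplane when $x_1\sim\nu$. Unlike $P_\nu$, it is linear in $\nu$.

**Theorem 2 (Information Inequality).** Let $\mu$ be a regular law on $\mathbb R^R$. Let $\nu$ be any compactly supported law on $\mathbb R^R$ under which $R$ independent draws are almost surely affinely independent. Then

$$\mathrm{KL}(P_\mu\|P_\nu)\ \ge\ R\ \mathbb E\big[\mathrm{KL}(Q^F_\mu\|Q^F_\nu)\big],\tag{6}$$

where $F$ is spanned by $R-1$ independent draws from $\mu$. The factor $R$ is the best possible.

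Thus a model with excess log-loss $\varepsilon$ on the hulls has excess log-loss at most $\varepsilon/R$ on interference-nulled single-emitter data. The proof, in Appendix E, derives (6) from the logarithmic Minkowski inequality. That inequality was conjectured in [15] and proved for zonoids by van Handel [16]; see also Xi [17].

### B. Sample Complexity

We return to general $m\ge R+1$ and model the mismatch between a simulator and the environment. Fix $B>1$, $s>0$, $\kappa>0$, and a compact convex set $\mathcal K\subset\Delta$ with nonempty interior. Let the simulator have a known density $f_0\le B$ on $\Delta$, with $f_0\ge1/B$ at all points within distance $\kappa$ of $\mathcal K$.

**Definition 2 (Model Class).** $\mathcal F_s$ is the set of densities $f$ such that

$$f=f_0\ \text{ off }\mathcal K,\qquad f_0/B\le f\le Bf_0,\qquad\|f-f_0\|_{(s)}\le B.$$

Our analysis uses the following norm on functions on $\mathbb R^n$, where $n\in\{R,d\}$:

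$$\|\sigma\|_*^2=\int|\tilde\sigma(\xi)|^2|\xi|^{-k}\,d\xi.$$

For a fixed $B_0$, call two densities $f,g$ on $\mathbb R^n$ an *admissible pair* if:

- both are supported in the unit ball and bounded by $B_0$;
- $f\le B_0g$ and $g\le B_0f$;
- they agree off a compact convex set $\mathcal K'$, and both are at least $1/B_0$ within distance $\kappa/2$ of $\mathcal K'$.

**Lemma 3.** There is a random invertible $R\times R$ matrix $A$, with positive entries and unit row sums, that has the following property. Let $X\in\mathbb R^{R\times n}$ be independent of $A$ and have independent rows with density $f$. Let $\Pi_f$ be the law of $AX$. Then, for all admissible pairs,

$$\mathrm{KL}(\Pi_f\|\Pi_g)\lesssim\|f-g\|_*^2.$$

**Lemma 4.** For all admissible pairs on $\mathbb R^R$,

$$d_{\rm H}^2(P_f,P_g)\asymp\mathrm{KL}(P_f\|P_g)\asymp\|f-g\|_*^2.$$

These lemmas, proved in Appendix F, say that aggregation smooths the unknown density by exactly $(R-1)/2$ derivatives. They lead to the following rate.

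**Theorem 3 (Minimax Rate).** For $m\ge R+1$ and $K\ge R$,

$$\inf_{\widehat f}\ \sup\ \mathbb E\|\widehat f-f\|_2^2\ \asymp\ N^{-\frac{2s}{2s+m+R-2}}.\tag{7}$$

The infimum is over all estimators based on $\mathbf G_1,\dots,\mathbf G_N$. The supremum is over $f\in\mathcal F_s$ and all PSDs allowed by Assumption 1. The upper bound is attained using only the hulls. The lower bound holds already for one known distribution of PSDs that is independent of the SLFs.

The proof is in Appendix G. With single-emitter samples, the classical rate would be $N^{-2s/(2s+m-1)}$ [18]. Each further emitter therefore acts as one more dimension. In the worst case, discarding everything except the hulls loses only a constant factor.

**Remark 1.** Theorem 3 assumes that the simulator is correct outside $\mathcal K$, whereas Theorems 1 and 2 and Corollary 1 involve no simulator. The constants in (7) depend on $m$ and $R$. We do not claim that the estimator attaining (7) is computationally efficient.

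## V. Conclusion

The single-emitter model of deep SC can be learned without single-emitter data and without separating any snapshot. Statistical independence of the SLFs and linear independence of the PSDs take the place of spectral sparsity, and $R+1$ sensors suffice. Optimal rates under sensing noise, and rates with an entirely unknown density near the boundary of its support, remain open.

## Appendix A: Facts From Convex Geometry

For a convex body $Z\subset\mathbb R^R$, let $h_Z$ be its support function, $S_Z$ its surface area measure, and $V(Z)$ its volume. Write $V(Z_1,\dots,Z_R)$ for the mixed volume. For a compactly supported finite measure $\alpha$ on $\mathbb R^k$, define the origin-symmetric zonoid $Z(\alpha)$ by

$$h_{Z(\alpha)}(v)=\tfrac12\int|v^\top\bar u|\,\alpha(du).$$

This body determines $\alpha$. Indeed, the second distributional derivative of $t\mapsto h_{Z(\alpha)}(t,a)$ is the image of $\alpha$ under $u\mapsto-a^\top u$, and the Cramér–Wold theorem applies.

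We use the following published results.

**(F1)** [19, Sec. 5.3] One has

$$R!\,V(Z(\alpha_1),\dots,Z(\alpha_R))=\int|\det U|\prod_{r=1}^R\alpha_r(du_r).$$

Moreover, if $\psi$ is continuous, even, and positively homogeneous of degree one, then

$$(R-1)!\int\psi\,dS_{Z(\alpha)}=2\int\psi(\bar u_2\times\dots\times\bar u_R)\prod_{r=2}^R\alpha(du_r).$$

Here the cross product is defined by $v^\top(\bar u_2\times\dots\times\bar u_R)=\det(v,\bar u_2,\dots,\bar u_R)$.

**(F2)** [19, Theorems 7.1.1 and 7.2.1] The function $V^{1/R}$ is concave under Minkowski combinations. For bodies of positive volume,

$$V(Z',Z,\dots,Z)\ge V(Z')^{1/R}\,V(Z)^{1-1/R},$$

with equality only if $Z$ and $Z'$ are homothetic.

**(F3)** [16, Corollary 1.6], [17, Theorem 4.4] If $Z$ and $Z'$ are origin-symmetric bodies of positive volume and $Z$ is a zonoid, then

$$\int h_Z\log\frac{h_Z}{h_{Z'}}\,dS_Z\le V(Z)\log\frac{V(Z)}{V(Z')}.$$

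In particular, (4) and (F1) give

$$p_\nu(\beta)=R!\,V(Z(\nu_\beta)).\tag{8}$$

## Appendix B: Proofs of Lemmas 1 and 2

### A. Proof of Lemma 1

Since $\mu$ has no atoms, $\gamma$ is nonconstant on each component of its domain of analyticity that $z$ visits with positive probability. Its Jacobian at $z$ is therefore nonzero almost surely. Let $x_r=\gamma(z_r)$, and let $v_r$ be the first nonzero column of the Jacobian at $z_r$.

Fix $r$. Start from the two points $x_r$ and $x_r+v_r$, and add the other footprints one at a time. Before each addition the hull has dimension at most $R-1$, so the new point avoids it almost surely. Hence $x_1,\dots,x_R,x_r+v_r$ are almost surely affinely independent.

For any such configuration, almost every $W$ keeps these $R+1$ points affinely independent for each $r$, and makes $U$ invertible. By Fubini's theorem, for almost every $W$ these properties hold almost surely. Fix such a $W$.

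Write $Wv_r=(\dot u_r,\dot y_r)$ and $\beta=(t,a)\in\mathbb R\times\mathbb R^k$. Differentiating $U\beta=(y_1,\dots,y_R)^\top$ in the coordinate of $z_r$ that defines $v_r$ gives

$$\dot\beta=(\dot y_r-a^\top\dot u_r)\,U^{-1}e_r.$$

The scalar factor is nonzero, because $W(x_r+v_r)$ is off the hyperplane. Thus $(z_1,\dots,z_R)\mapsto\beta$ is almost surely a local submersion. Preimages of null sets under submersions are null, so $\beta$ has a density. ∎

### B. Proof of Lemma 2

Write $\beta=(t,a)$, and fix $a$ and $\phi$. The limit in (2) is the derivative at $t$ of the image of the measure $\phi\,\nu$ under $(u,y)\mapsto y-a^\top u$. It is finite for almost every $t$. Apply this to a countable family of functions that includes $1$ and is uniformly dense on a ball containing all possible values of $u$. Fubini's theorem and the Riesz representation theorem then give $\nu_\beta$ for almost every $\beta$.

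Let $\mathcal N$ be a null set carrying the singular part of the law of $\beta$. On the stated event, disintegrate the law of $(\beta,u_1,\dots,u_R)$ as $\Lambda_\beta(du_1\cdots du_R)\,d\beta$. We must identify $\Lambda_\beta$.

Fix $\epsilon\in(0,1)$ and an invertible matrix $U_0$. Let $\Phi=\prod_r\phi_r(u_r)$, where the $\phi_r\ge0$ are continuous. Suppose that $\|UU_0^{-1}-I\|\le\epsilon$ on the support of $\Phi$, in the operator norm of $\ell_\infty$. Put $\mathcal Q=U_0^{-1}[-1,1]^R$, which has volume $2^R/|\det U_0|$.

For any $\beta_0$, the residuals $y_r-\beta_0^\top\bar u_r$ form the vector $U(\beta-\beta_0)$. On the support of $\Phi$, it follows that

$$\Big\{\max_r|y_r-\beta_0^\top\bar u_r|\le(1-\epsilon)\delta\Big\}\subseteq\{\beta\in\beta_0+\delta\mathcal Q\}\subseteq\Big\{\max_r|y_r-\beta_0^\top\bar u_r|\le(1+\epsilon)\delta\Big\}.$$

Integrate $\Phi$ over these events. The two outer integrals factorize by independence. Divide by the volume of $\delta\mathcal Q$ and let $\delta\downarrow0$. By Lebesgue differentiation, for almost every $\beta_0$, the number $\int\Phi\,d\Lambda_{\beta_0}$ lies between the two values

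$$(1\pm\epsilon)^R\,|\det U_0|\prod_r\int\phi_r\,d\nu^r_{\beta_0}.$$

On the support of $\Phi$, the ratio $|\det U|/|\det U_0|$ also lies between $(1-\epsilon)^R$ and $(1+\epsilon)^R$. Therefore

$$\int\Phi\,d\Lambda_{\beta_0}\quad\text{and}\quad\int\Phi\,|\det U|\prod_r\nu^r_{\beta_0}(du_r)\tag{9}$$

agree within the factor $((1+\epsilon)/(1-\epsilon))^R$.

Now let $\Phi$ be any such product with compact support in $\{\det U\ne0\}$. A fine partition of unity in each variable splits it into finitely many products of the preceding kind. Letting $\epsilon\downarrow0$ along a sequence shows that the two quantities in (9) are equal almost everywhere. Countably many such $\Phi$, approximating indicators of rational boxes, determine a finite measure on $\{\det U\neq0\}$. This proves (3). ∎

## Appendix C: Proofs of Theorem 1, Corollary 1, and Proposition 2

### A. Proof of Theorem 1

First let $\mu$ and $\nu$ be compactly supported laws on $\mathbb R^R$ with the same hull law, and let $\mu$ be regular. Then $\nu$ is regular too, and $p_\mu=p_\nu=:p$ almost everywhere.

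Apply Lemma 2 to the laws $(\nu,\mu,\dots,\mu)$. The measure (3) has mass at most one. By (F1), (F2), and (8),

$$1\ \ge\ \int R!\,V\big(Z(\nu_\beta),Z(\mu_\beta),\dots,Z(\mu_\beta)\big)\,d\beta\ \ge\ \int p^{1/R}p^{1-1/R}\,d\beta\ =\ 1.$$

Thus equality holds in (F2) for almost every $\beta$ with $p(\beta)>0$. For these $\beta$, the bodies $Z(\mu_\beta)$ and $Z(\nu_\beta)$ are homothetic, origin-symmetric, and of equal volume. They coincide, so $\mu_\beta=\nu_\beta$.

For $R$ draws from a regular law, (3) is the entire law of $(\beta,u_1,\dots,u_R)$, and it gives no mass to $\{p=0\}$. This law is therefore the same under $\mu$ and $\nu$. The first point is $(u_1,\beta^\top\bar u_1)$, so $\mu=\nu$.

In the general case, $P_\mu=P_\nu$ implies that $W\mu$ and $W\nu$ have the same hull law for every $W$. Lemma 1 and the preceding argument give $W\mu=W\nu$ for almost every $W$. The first rows of these matrices are dense in $\mathbb R^d$. The characteristic functions of $\mu$ and $\nu$ thus agree on a dense set, and hence everywhere. ∎

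### B. Proof of Corollary 1

The hulls are independent with law $P_\mu$, so $\widehat P_N\to P_\mu$ almost surely. Since $\mu\in\mathcal M$, it follows that $P_{\widehat\mu_N}\to P_\mu$. Fix an outcome for which this holds.

Let $\nu$ be a subsequential limit of $\widehat\mu_N$. Along a further subsequence, the joint law of $R$ draws from $\widehat\mu_N$ and their hull converges. In the limit, $x_1,\dots,x_R$ are independent with law $\nu$, the flat $E$ has law $P_\mu$, and every $x_r$ lies in $E$.

Suppose that $\nu\notin\mathcal P$. Then $\nu$ charges a flat of dimension at most $R-2$. Choose a charged flat $F$ of minimal dimension $j$. The points $x_1,\dots,x_{j+1}$ span $F$ with positive probability. So $E$ contains a fixed point $x_0\in F$ with positive probability. But for $W$ as in Lemma 1, the condition $Wx_0\in WE$ is a nontrivial affine equation for $\beta$, and has probability zero.

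Hence $\nu\in\mathcal P$, and $E$ is the hull of the $x_r$. Then $P_\nu=P_\mu$, and Theorem 1 gives $\nu=\mu$. Compactness of $\Delta$ completes the proof. ∎

### C. Proof of Proposition 2

Projection and slicing are linear in the measure, and so is $h_{Z(\alpha)}$. Hence

$$Z\big((W\nu^w)_\beta\big)=\sum_jw_j\,Z\big((W\nu^j)_\beta\big).$$

Concavity follows from (8) and (F2). The logarithm of a nonnegative concave function is concave. ∎

## Appendix D: Proof of Proposition 1

**(a)** Choose disjoint small balls $\mathcal B_0,\dots,\mathcal B_m$ in $\Delta$ such that $\mathcal B_0$ lies in the interior of every simplex with one vertex in each of $\mathcal B_1,\dots,\mathcal B_m$. Let $\eta$ be uniform on $\mathcal B_1\cup\dots\cup\mathcal B_m$, and let $\alpha\neq\alpha'$ be densities on $\mathcal B_0$. Put

$$\mu=(1-\epsilon)\eta+\epsilon\alpha,\qquad\mu'=(1-\epsilon)\eta+\epsilon\alpha'.$$

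Call an $R$-tuple *central* if it meets $\mathcal B_0$. Call it *wide* if it is not central and meets all the other balls. The two product laws agree on noncentral tuples. For small $\epsilon$, wide tuples have more mass than central ones.

Couple $X\sim\mu^{\otimes R}$ and $X'\sim\mu'^{\otimes R}$ as follows. Match the central tuples of each side with wide tuples of the other, using the same submeasure of wide tuples on both sides. Match the remaining tuples with themselves. The convex hulls of $X$ and $X'$ then have intersecting interiors almost surely.

Draw the $R$ rows of $Y$ independently and uniformly from this intersection, and consider the affine space

$$\{A\in\mathbb R^{R\times R}:\ A[\mathbf 1,X]=[\mathbf 1,Y]\}.$$

It contains a matrix with positive entries, because the rows of $Y$ are interior points. It contains an invertible matrix, because $[\mathbf 1,X]$ and $[\mathbf 1,Y]$ have full column rank. The segment between these two matrices contains an $A$ with both properties. Construct $A'$ from $X'$ in the same way. Then $A\mathbf H=A'\mathbf H'$.

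**(b)** Let $t_1,\dots,t_4$ be independent and uniform on $\Delta$. Take the footprints $(t_1+t_2)/2$ and $(t_3+t_4)/2$ with powers $(2,4)$. They give the same snapshot as $(t_1+2t_3)/3$ and $(t_2+2t_4)/3$ with powers $(3,3)$. The two footprint laws have different covariances.

**(c)** Let $\mathbf H$ have independent uniform footprints, and let $A=\frac12I+\frac1{2R}\mathbf 1\mathbf 1^\top$. The pairs $(A,\mathbf H)$ and $(I,A\mathbf H)$ give the same snapshot. The footprints of $A\mathbf H$ are exchangeable and have smaller covariance. ∎

## Appendix E: Proof of Theorem 2

By regularity, a fixed point lies in $F$ with probability zero. Hence $\nu(F)=0$ almost surely, and $Q_\nu^F$ is well defined. Put

$$q_\nu(\beta,u_2,\dots,u_R)=\int|\det U|\,\nu_\beta(du_1),\qquad d\lambda=\prod_{r=2}^R\mu_\beta(du_r)\,d\beta.$$

Let $x_1\sim\nu$ and $x_2,\dots,x_R\sim\mu$. By Lemma 2, the law of $(E,x_2,\dots,x_R)$ is $q_\nu\,d\lambda$ plus a part carried by a $P_\mu$-null set of hyperplanes. For $x_1\sim\mu$, the law is $q_\mu\,d\lambda$. The chain rule gives

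$$\mathbb E\big[\mathrm{KL}(Q_\mu^F\|Q_\nu^F)\big]=\int q_\mu\log\frac{q_\mu}{q_\nu}\,d\lambda.$$

Similarly, $\mathrm{KL}(P_\mu\|P_\nu)=\int p_\mu\log(p_\mu/p_\nu)\,d\beta$. We may assume that this is finite, so that $p_\nu>0$ almost everywhere on $\{p_\mu>0\}$.

Fix $\beta$ with both densities positive. Let $Z=Z(\mu_\beta)$ and $Z'=Z(\nu_\beta)$. At $v=\bar u_2\times\dots\times\bar u_R$, we have $q_\mu=2h_Z(v)$ and $q_\nu=2h_{Z'}(v)$. Apply (F1) with $\psi=h_Z\log(h_Z/h_{Z'})$, followed by (F3) and (8):

$$\int q_\mu\log\frac{q_\mu}{q_\nu}\prod_{r=2}^R\mu_\beta(du_r)=(R-1)!\int h_Z\log\frac{h_Z}{h_{Z'}}\,dS_Z\le\frac1R\,p_\mu\log\frac{p_\mu}{p_\nu}.$$

Integration over $\beta$ proves (6).

For sharpness, let $\mu$ and $\nu$ be images of two different densities on $[0,1]$, with finite divergence, under $t\mapsto(t,t^2,\dots,t^R)$. A hyperplane meets this curve in at most $R$ points, so the hull reveals the unordered sample. Both sides of (6) then equal $R\,\mathrm{KL}(\mu\|\nu)$. ∎

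## Appendix F: Proofs of Lemmas 3 and 4

Throughout this appendix, $\sigma=f-g$.

### A. Proof of Lemma 3

Fix an invertible $A_0$ with positive entries and unit row sums. In the hyperplane $\{b\in\mathbb R^R:\mathbf 1^\top b=1\}$, let $\mathcal B_r$ be a ball around row $r$ of $A_0^{-1}$. Choose these balls with $\ell_1$-diameter at most $\kappa/2$. Make them small enough that every $M\in\prod_r\mathcal B_r$ has an inverse with positive entries. Let $A=M^{-1}$, where $M$ has density proportional to $|\det M|^{-n}$ on $\prod_r\mathcal B_r$.

Given $M$ with rows $b_r^\top$, the matrix $Y=AX$ has density $|\det M|^n\prod_rf(Y^\top b_r)$. The determinants cancel on averaging over $M$. So $\Pi_f$ has density

$$\pi_f(Y)=c\prod_{r=1}^RT_rf(Y),$$

where $T_rf(Y)$ is the average of $f(Y^\top b)$ over $b\in\mathcal B_r$. This density is bounded, and it vanishes unless all rows of $Y$ lie in the unit ball.

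For such $Y$, the set $Y^\top\mathcal B_r$ has diameter at most $\kappa/2$. If $T_r\sigma(Y)\ne0$, this set meets $\mathcal K'$, so $T_rg(Y)\ge1/B_0$. Also, $T_rf\le B_0T_rg$. Therefore $|\pi_f/\pi_g-1|\lesssim\sum_r|T_r\sigma|$. Bounding KL by the $\chi^2$-divergence gives

$$\mathrm{KL}(\Pi_f\|\Pi_g)\lesssim\sum_r\int(T_r\sigma(Y))^2\,dY,$$

where the rows of $Y$ range over the unit ball.

Let $y$ be the first row of $Y$, and let $\Gamma\in\mathbb R^{k\times n}$ hold the other rows minus $y$. Then

$$T_r\sigma(Y)=\int_{\mathbb R^k}\varphi_r(v)\,\sigma(y+\Gamma^\top v)\,dv$$

for a fixed bounded density $\varphi_r$. Enlarge the domain to $y\in\mathbb R^n$ and $\|\Gamma\|_{\rm F}\le2\sqrt k$. By Plancherel's theorem in $y$,

$$\int(T_r\sigma)^2\,dY\lesssim\int|\tilde\sigma(\xi)|^2\int_{\|\Gamma\|_{\rm F}\le2\sqrt k}|\tilde\varphi_r(\Gamma\xi)|^2\,d\Gamma\,d\xi.$$

In the inner integral, rotate so that $\xi=|\xi|e_1$, and integrate the first column of $\Gamma$ over $\mathbb R^k$. The result is $\lesssim|\xi|^{-k}\|\varphi_r\|_2^2$. ∎

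### B. Proof of Lemma 4

The rows of $AX$ and $X$ have the same hull. Lemma 3 and data processing give $\mathrm{KL}(P_f\|P_g)\lesssim\|\sigma\|_*^2$. The ratio $p_f/p_g$ lies in $[B_0^{-R},B_0^R]$, so KL and $d_{\rm H}^2$ are comparable. It remains to bound KL from below.

Use Theorem 2, the inequality $\mathrm{KL}\ge d_{\rm H}^2$, and the boundedness of $q_f$ and $q_g$. They give

$$\mathrm{KL}(P_f\|P_g)\gtrsim\int\!\!\int(q_f-q_g)^2\prod_{r=2}^Rf(u_r,\beta^\top\bar u_r)\,du_r\ d\beta.\tag{10}$$

Fix $\beta=(t,a)$ with $|a|\le1$. The function $\sigma_\beta(u)=\sigma(u,t+a^\top u)$ vanishes off the compact convex set

$$\mathcal K_\beta=\{u:(u,t+a^\top u)\in\mathcal K'\}.$$

We claim that the inner integral in (10) is $\gtrsim(\int\sigma_\beta)^2$. This is trivial if $\mathcal K_\beta$ is empty.

Otherwise, move the origin of $\mathbb R^k$ to a point of $\mathcal K_\beta$ with the largest first coordinate. This does not change $\det U$. Now $\mathcal K_\beta$ lies in the fixed half-ball $\mathcal H=\{u:e_1^\top u\le0,\ |u|\le2\}$. Each factor $f$ in (10) is at least $1/B_0$ when $|u_r|<\kappa/4$.

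Let $\mathcal O$ be the set of $(u_2,\dots,u_R)$ such that all $|u_r|<\kappa/4$ and $\det U\ne0$ for every $u_1\in\mathcal H$. This is a fixed open set. It is nonempty, as one sees by taking affinely independent points with first coordinate $\kappa/8$. For a tuple in $\mathcal O$, the sign of $\det U$ is constant over $u_1\in\mathcal H$. Hence

$$|q_f-q_g|=|\det(w,\bar u_2,\dots,\bar u_R)|,\qquad w=\int\bar u\,\sigma_\beta(u)\,du.$$

For $w\ne0$, this determinant is a nonzero polynomial in $u_2,\dots,u_R$. The integral of its square over $\mathcal O$ is thus a fixed positive definite quadratic form in $w$. The first entry of $w$ is $\int\sigma_\beta$, which proves the claim.

By Plancherel's theorem in $t$,

$$\mathrm{KL}(P_f\|P_g)\gtrsim\int_{|a|\le1}\int_{\mathbb R}|\tilde\sigma(-\omega a,\omega)|^2\,d\omega\,da\ \ge\int_{\mathcal C}|\tilde\sigma(\xi)|^2|\xi|^{-k}\,d\xi,$$

where $\mathcal C=\{(\xi',\omega):|\xi'|\le|\omega|\}$. Rotations preserve both admissibility and the left side. Finitely many rotations of $\mathcal C$ cover $\mathbb R^R$, which completes the proof. ∎

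## Appendix G: Proof of Theorem 3

Put $L=N^{1/(2s+d+k)}$. Since $d+k=m+R-2$, the claimed rate is $L^{-2s}$.

Any two members of $\mathcal F_s$ form an admissible pair. So do their projections under any $W\in\mathbb R^{R\times d}$ with orthonormal rows, with $\mathcal K'=W\mathcal K$ and a common $B_0$. Indeed, the fiber above a point within $\kappa/2$ of $W\mathcal K$ contains a ball of radius $\kappa/2$ on which $f\ge B^{-2}$.

### A. Lower Bound

Take $\mathbf C=A$ from Lemma 3 with $n=d$, independently for each snapshot. If $K>R$, repeat some of its rows. Observing $\mathbf G$ is then equivalent to observing $AX$.

Let $\psi\neq0$ be smooth, supported in the open unit cube, and of integral zero. For large $N$, there are $J\asymp L^d$ functions $\psi_j(x)=\psi(Lx-j)$, $j\in\mathbb Z^d$, with disjoint supports in $\mathcal K$. Define

$$f_\theta=f_0+c_0L^{-s}\sum_j\theta_j\psi_j,\qquad\theta\in\{0,1\}^J.$$

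We have $\|\sum_j\theta_j\psi_j\|_{(s)}\lesssim L^s$, directly for integer $s$ and by interpolation otherwise. So $f_\theta\in\mathcal F_s$ for small $c_0$.

Scaling gives $\|\psi_j\|_*^2=L^{-d-k}\|\psi\|_*^2$. By Lemma 3, changing one coordinate of $\theta$ changes the law of the $N$ snapshots by a KL divergence $\lesssim Nc_0^2L^{-2s-d-k}=c_0^2$. For small $c_0$, Assouad's lemma [18, Theorem 2.12] gives a risk $\gtrsim J\,L^{-2s-d}\asymp L^{-2s}$.

### B. Upper Bound

Put $\tau=s+(d-1)/2$ and $\varepsilon=L^{-\tau}$, so that $N\varepsilon^2=L^R$. We estimate each projection of $f$ and then combine the estimates.

*Step 1: Averaging over projections.* Let $W$ be uniformly distributed among $R\times d$ matrices with orthonormal rows. The Fourier transform of $\sigma^W$ is $\tilde\sigma(W^\top\zeta)$. For $\Psi\ge0$, polar coordinates give

$$\mathbb E_W\int_{\mathbb R^R}\Psi(W^\top\zeta)\,d\zeta=c\int_{\mathbb R^d}\Psi(\xi)\,|\xi|^{R-d}\,d\xi.$$

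With $s'=s+(d-R)/2$, it follows that

$$\mathbb E_W\|\sigma^W\|_*^2=c\int|\tilde\sigma|^2|\xi|^{1-d}\,d\xi,\qquad\sup_{g\in\mathcal F_s}\mathbb E_W\|(g-f_0)^W\|_{(s')}^2\lesssim1.\tag{11}$$

For the second bound, use $\|g-f_0\|_1\le2$ when $|\xi|\le1$ and the Sobolev bound when $|\xi|>1$.

*Step 2: Finite models.* Let $\mathcal D\subset\mathcal F_s$ be a finite $\varepsilon$-net in $L^2$, and let $f'\in\mathcal D$ be closest to the true $f$. The supports are bounded and $k<R$, so $\|(f-f')^W\|_*\lesssim\varepsilon$ for every $W$. All selections below are made from $\mathcal D$ using a fixed ordering, and are therefore measurable.

Consider the functions supported in the unit ball of $\mathbb R^R$ with $\|\cdot\|_{(s')}\le1$. Their metric entropy at radius $\varepsilon$ in $\|\cdot\|_{(-k/2)}$ is $\lesssim\varepsilon^{-R/(s'+k/2)}=L^R$ [20, Sec. 3.3]. The same bound holds in $\|\cdot\|_*$. Indeed, pairing with a smooth cutoff times $e^{-i\xi^\top x}$ shows that $|\tilde\sigma(\xi)|\lesssim\|\sigma\|_{(-k/2)}$ for $|\xi|\le1$.

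For each $W$ and each integer $j\ge1$, let $\mathcal D_{W,j}$ be a maximal $2^j\varepsilon$-separated subset of

$$\{g\in\mathcal D:\ \|(g-f_0)^W\|_{(s')}\le2^j\}$$

for the distance $\|(g-g')^W\|_*$. It has at most $\exp(c_1L^R)$ elements, for a constant $c_1$. Spread the weight $2^{-j}$ evenly over it, and let $w_g$ be the total weight that $g$ receives. Then $\sum_gw_g\le1$.

Let $\varrho_W=1+\|(f'-f_0)^W\|_{(s')}$, which is finite for almost every $W$. Choose $j$ with $\varrho_W\le2^j\le2\varrho_W$. Then some $g\in\mathcal D_{W,j}$ satisfies

$$\|(f-g)^W\|_*\lesssim\varrho_W\varepsilon,\qquad\log(1/w_g)\lesssim L^R+\log(2\varrho_W).\tag{12}$$

*Step 3: Estimating one projection.* We use the averaged Bayes estimator of [21]. Take the normalized weights as a prior on the laws $P_{g^W}$. Let $\widehat p_W$ be the average of the predictive densities after $0,\dots,N-1$ projected hulls. Convexity and the chain rule for KL give

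$$\mathbb E\,\mathrm{KL}(P_{f^W}\|\widehat p_W)\le\min_g\Big\{\mathrm{KL}(P_{f^W}\|P_{g^W})+\frac1N\log\frac1{w_g}\Big\}\lesssim\varrho_W^2\varepsilon^2.$$

The last step uses (12) and Lemma 4.

Let $g_W\in\mathcal D$ minimize $d_{\rm H}(P_{g^W},\widehat p_W)$. Since $f'$ is a candidate, the triangle inequality and Lemma 4 yield

$$\mathbb E\,\|(g_W-f')^W\|_*^2\lesssim\varrho_W^2\varepsilon^2.$$

*Step 4: Combining the projections.* Let $\widehat f\in\mathcal D$ minimize $\mathbb E_W\|(g-g_W)^W\|_*^2$ over $g$. Again $f'$ is a candidate. By the second bound in (11),

$$\mathbb E\,\mathbb E_W\|(\widehat f-f')^W\|_*^2\le4\,\mathbb E_W\,\mathbb E\|(g_W-f')^W\|_*^2\lesssim\varepsilon^2.$$

Finally, split the Fourier integral of $\widehat f-f'$ at $|\xi|=L$. Use the identity in (11) below $L$ and the Sobolev bound above $L$. This gives

$$\mathbb E\|\widehat f-f'\|_2^2\lesssim L^{d-1}\varepsilon^2+L^{-2s}=2L^{-2s}.$$

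Since $\|f-f'\|_2\le\varepsilon\le L^{-s}$, the theorem follows. ∎
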